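# Zero-error rate limits of a one-wire link between independently clocked registers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many clock cycles per bit a protocol needs to transmit without error between two independently clocked registers. The setting is the register model in which Schmaltz verified the FlexRay bit-clock synchronization, which uses ten cycles per bit. There is one wire, with no feedback and no glitches. The clocks have the same nominal frequency and their periods differ by a factor of at most $1+\varepsilon$. A sample taken in a window of length $0<w<1$ around a transition resolves to an arbitrary bit.

For constant but unknown periods, we prove that the zero-error capacity is exactly $1/2$ bit per cycle if $\varepsilon+w\le1$, and smaller otherwise. For periods that vary from cycle to cycle, let $G=(1-w)/\varepsilon$. For large $G$, the best protocol that holds each symbol for two cycles loses $(1+o(1))\log_2G$ bits in every $G$ cycles, relative to rate $1/2$. The best unrestricted protocol loses only between $\Omega(1/\log G)$ and $O(\log\log G/\log G)$ bits in the same time. For fixed $w$, the redundancy per possible clock slip therefore tends to zero. We also give an explicit protocol that uses fewer than $2.25$ cycles per bit at the FlexRay clock tolerance when $w\le0.6$.

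## 1 Introduction

A receiver with its own clock can misread a wire in two ways. A sample taken close to a transition may become metastable and resolve to either value. The two clocks also drift apart, so the receiver loses count of the sender's cycles. Schmaltz [12] modeled both effects and proved correct a gate-level implementation of the FlexRay synchronization mechanism [5]. That design sends one byte in 80 cycles. Such a proof says that one protocol works. In this paper we study the best rate that *any* protocol can reach in the same model.

One cycle per bit is impossible, because every sample may fall on a cycle boundary. Two cycles per bit fail for a less obvious reason. Consider two signals with transitions at times
$$(0,4,12,14)\qquad\text{and}\qquad(0,6,12,14).$$
A receiver that samples at the start of each sender cycle sees each transition on time or one cycle late. A receiver that samples at the end of each cycle sees each transition on time or one cycle early. So both signals can be read as $(0,5,12,14)$, even if the frequencies are equal. Inserting a fixed synchronization sequence does not help, since its transitions may all be seen on time in both cases.

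A checksum on the *times* of the transitions removes this ambiguity. For constant clock periods, two checksums protect a frame of any length. This gives capacity $1/2$ up to a sharp threshold on the clock tolerance (Theorem 1). If the periods vary, the receiver can move from one sampling position to the other in about $G=(1-w)/\varepsilon$ cycles. It is then natural to send a checksum of $\log_2G$ bits every $G$ cycles. For large $G$, this is asymptotically optimal among protocols that hold each symbol for two cycles (Theorem 2).

Our main result (Theorem 3) is that other protocols do much better. We move a few transitions off the two-cycle grid, at places where this costs almost nothing. They do not let the receiver detect an error locally. They force any wrong interpretation to remain wrong in the next block, so that a single check at the end of the frame detects it. The loss falls to $O(\log\log G/\log G)$ bits per $G$ cycles. We also prove that every protocol loses $\Omega(1/\log G)$ bits per $G$ cycles. The two bounds differ by a factor $\log\log G$, and we do not close this gap.

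Section 2 defines the model. Section 3 describes an explicit protocol. Section 4 derives the basic facts about sampling, and Section 5 uses them to prove the protocol correct. Section 6 states and proves the three theorems. Section 7 discusses related work and Section 8 concludes.

## 2 Overview of the model

Logarithms are in base 2. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Table 1 lists the main notation.

| Symbol | Meaning |
|---|---|
| $w$ | length of the metastability window, $0<w<1$ |
| $\varepsilon$ | relative tolerance between the two clocks, $\varepsilon>0$ |
| $G$ | $(1-w)/\varepsilon$ |
| $g$ | $\lceil G\rceil+1$ |
| $x_c$ | bit on the wire in sender cycle $c$ |
| $t_j$, $y_j$ | time and value of sample $j$ |
| $s_i$ | time of transition $i$ |
| $r_i$ | its mark, the sample at which it is seen |
| $\Delta_i$ | $s_i-s_i'$, for two frames with a common reading |

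*Table 1: Notation*

### 2.1 Frames, readings and capacity

Time is measured in sender cycles. *Cell* $c$ is the interval $[c,c+1)$.

**Definition 1 (Frames).** A *frame of length $n$* is a sequence $x\in\{0,1\}^{\mathbb Z}$ with $x_c=1$ for $c\notin[0,n)$. An integer $s$ is a *transition* of $x$ if $x_{s-1}\ne x_s$. The frame is *spaced* if its transitions are at least 2 apart. It is a *grid frame* if all its transitions are even.

**Definition 2 (Readings).** A *schedule* is a real sequence $(t_j)_{j\in\mathbb Z}$ with
$$\frac1{1+\varepsilon}\le t_{j+1}-t_j\le1+\varepsilon .$$
It is *steady* if $t_{j+1}-t_j$ is constant. A *reading* of $x$ under this schedule is any sequence $y$ with
$$y_j\in\{x_{\lfloor t\rfloor}: t_j\le t\le t_j+w\}\quad\text{for all }j.$$

The receiver sees only $y$. It can recover the frame in all cases exactly when different frames never produce the same reading.

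**Definition 3 (Capacity).** A *code* is a set of frames no two of which have a common reading, under equal or different schedules. Let $M(n)$ be the largest size of a code of length $n$, and let
$$C=\limsup_{n\to\infty}\frac{\log M(n)}n .$$
We write $M_{\rm st}$ and $C_{\rm st}$ when only steady schedules are allowed. We write $C_{\rm grid}$ when all schedules are allowed but only grid frames are used.

Clearly $C_{\rm grid}\le C\le C_{\rm st}$. The definition puts no limit on memory or delay, so upper bounds on these capacities apply to every design.

### 2.2 Relation to analog registers

In [12], a sender register that changes its value has an undefined output between $t_{p_{\min}}$ and $t_{p_{\max}}$ after the clock edge. The receiver register needs a stable input from $t_s$ before its edge $e_r(j)$ until $t_h$ after it. Otherwise it resolves to an arbitrary bit within the cycle.

We measure all four parameters in sender cycles and put
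$$t_j=e_r(j)-t_s-t_{p_{\max}},\qquad w=t_s+t_h+t_{p_{\max}}-t_{p_{\min}}.$$
This gives Definition 2, up to the convention at the endpoints of the window. The condition $w<1$ is assumed in [12] as well.

If both periods are within a fraction $\delta$ of a reference period, then $\varepsilon=2\delta/(1-\delta)$. This is the reciprocal of the drift bound $\pi$ of [12]. Steady schedules correspond to the clocks $e_u(c)=c\,\tau_u$ of that paper, with an arbitrary phase. General schedules also cover jitter from cycle to cycle.

## 3 A synchronization mechanism with two cycles per symbol

Fix an integer $q\ge2$ with $2q+1\le G$.

### 3.1 Sender

A frame opens with a transition and continues with a fixed number of blocks of $2q$ cycles. A block encodes bits $z_1,\dots,z_q$ such that
$$z_q=1,\qquad\sum_{i=1}^q i\,z_i\equiv0\pmod q .$$
The sender toggles the wire $2i$ cycles after the start of the block exactly when $z_i=1$. Each block therefore starts at a transition. If necessary, one more transition two cycles after the last block returns the wire to 1.

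The congruence is a Varshamov–Tenengolts check [16]. It can always be met by setting the bits in positions $1,2,4,\dots,2^{\lceil\log q\rceil-1}$. The other $q-1-\lceil\log q\rceil$ free bits carry data.

### 3.2 Receiver

The receiver counts its own cycles from the transition that starts the block. Let $R_1<R_2<\cdots$ be the counts at which it sees further transitions. It builds the two lists
$$\big(\lfloor R_i/2\rfloor\big)_i\qquad\text{and}\qquad\big(\lceil R_i/2\rceil\big)_i,$$
and cuts each at its first entry that is at least $q$.

A list is *accepted* if its entries are positive and strictly increasing, its last entry is $q$, and its sum is divisible by $q$. The receiver outputs an accepted list as the positions of the ones in $z$. The transition that ends this list starts the next block.

The FlexRay tolerance is $\delta=0.15\%$ [5], which gives $1/\varepsilon>332$. The following parameters are then admissible.

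| Window | $q$ | Data bits | Cycles | Cycles per bit |
|---|---|---|---|---|
| $w\le0.6$ | 64 | 57 | 128 | $<2.25$ |
| $w\le0.22$ | 128 | 120 | 256 | $<2.14$ |

FlexRay uses 10 cycles per bit. Its majority vote also masks glitches, which lie outside both our model and that of [12].

## 4 Asynchronous communications

### 4.1 Marks

Adapting a term of [12], we call the sample at which a transition is seen its *mark*.

**Proposition 1 (Marks).** *Assume $\varepsilon+w\le1$. Let $x$ be a spaced frame with transitions $s_0<\dots<s_N$. Every reading of $x$ has exactly $N+1$ transitions $r_0<\dots<r_N$, and*
$$t_{r_i-1}<s_i\le t_{r_i}+w. \tag{1}$$

*Proof.* Sample $j$ sees both sides of $s_i$ exactly when $t_j\in[s_i-w,s_i)$. Samples are at least $1-\varepsilon\ge w$ apart, so this holds for at most one $j$. All other samples have a forced value. Each interval $[s_i,s_{i+1}-w)$ has length at least $2-w\ge1+\varepsilon$, so it contains a sample.

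Hence each $s_i$ causes exactly one change in the reading, at some index $r_i$. Sample $r_i-1$ shows the old value and sample $r_i$ shows the new one, which gives (1). ∎

The next statement is the counterpart of Proposition 2 of [12]. It bounds drift and metastability together.

**Proposition 2 (Local Error).** *In the setting of Proposition 1, let $i<k$, $S=s_k-s_i$ and $R=r_k-r_i$. If $S\le G-1$, then $|R-S|\le1$.*

*Proof.* By (1),
$$(R-1)(1-\varepsilon)-w<S<(R+1)(1+\varepsilon)+w .$$
If $R\ge S+2$, the left inequality gives $(S+1)\varepsilon>1-w$. If $R\le S-2$, the right one gives $(S-1)\varepsilon>1-w$. Both contradict $S\le G-1$. ∎

Suppose $\varepsilon+w\le1$ and two spaced frames have a common reading. They then have equally many transitions, with the same marks. Put $\Delta_i=s_i-s_i'$. Applying Proposition 2 to both frames gives
$$|\Delta_i-\Delta_k|\le2\quad\text{whenever }|s_i-s_k|\le G-1\text{ and }|s_i'-s_k'|\le G-1. \tag{2}$$

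### 4.2 Boundary readings

Under the steady schedule $t_j=j-w/2$, the readings of $x$ are the sequences with $y_j\in\{x_{j-1},x_j\}$. We call them *boundary readings*. Equivalently, $y_j=x_j$ unless $j$ is a transition of $x$.

**Proposition 3 (Two Cycles per Bit Are Necessary).** $M_{\rm st}(n)\le2^{\lfloor n/2\rfloor}$.

*Proof.* One of $j-1$ and $j$ is odd. So two frames that agree on all odd cells have a common boundary reading. ∎

## 5 A proof example: correctness of the receiver

**Proposition 4 (Correct Transfer).** *If $q\ge2$ and $2q+1\le G$, the receiver of Section 3 recovers every block, for every schedule and every reading.*

*Proof.* By induction, the receiver knows the mark of the transition that starts the block. Let $S_1<S_2<\cdots$ be the true distances from this transition to those of the block. They are even and at most $2q\le G-1$.

By Proposition 2, any two of the numbers $0,R_1-S_1,R_2-S_2,\dots$ differ by at most 1. So they all lie in $\{0,1\}$ or all lie in $\{-1,0\}$. One of the two lists is therefore correct, and it is accepted.

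Suppose both lists are accepted. Let the upper list be $u_1<\dots<u_k=q$, and let $e_i=R_i\bmod2$. The lower list consists of $u_1-e_1,\dots,u_k-e_k$, followed by one more entry $q$ if $e_k=1$. Comparing the two sums shows that $q$ divides $e_1+\dots+e_k$.

This sum is at most $k\le q$. If it were equal to $q$, we would have $u_1=e_1=1$, and the lower list would start with 0. So all $e_i$ vanish and the two lists coincide. ∎

## 6 Proof of the rate limits

### 6.1 Proof roadmap

We use three lemmas. Lemma 1 constructs a code whose loss per block tends to zero. Lemma 2 shows that a frame loses about $\log G$ bits wherever its transitions keep one parity for a few times $G$ cycles. Lemma 3 shows that mixing the parities also has a cost, of order at least $1/\log G$ bits in a typical neighborhood. Every frame must do one or the other, and this gives the converse.

### 6.2 Main statements

Throughout, $0<w<1$, $\varepsilon>0$ and $G=(1-w)/\varepsilon$.

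**Theorem 1 (Constant Periods).** *If $\varepsilon+w\le1$, then for every even $n\ge2$,*
$$2^{n/2}/n^5\le M_{\rm st}(n)\le2^{n/2},$$
*and so $C_{\rm st}=1/2$. If $\varepsilon+w>1$, then $C_{\rm st}<1/2$.*

In terms of $\delta$, the threshold is $\delta\le(1-w)/(3-w)$.

**Theorem 2 (Varying Periods, Grid Frames).** *For all sufficiently large $G$,*
$$\frac12-C_{\rm grid}=\frac{\log G+O(\log\log G)}G .$$

**Theorem 3 (Varying Periods, All Frames).** *There are absolute constants $c_1,c_2,G_0>0$ such that, for $G\ge G_0$,*
$$\frac{c_1}{G\log G}\;\le\;\frac12-C\;\le\;\frac{c_2\log\log G}{G\log G}.$$

A protocol that holds each symbol for a fixed number of at least three cycles has rate at most $1/3$. So for large $G$, no protocol that holds each symbol for a fixed number of at least two cycles is optimal.

### 6.3 Lemma 1: Making errors propagate

Let $G$ be large and put
$$L=2\lfloor G/32\rfloor,\quad Q=\lceil2\sqrt L\rceil,\quad m=\lfloor\tfrac14\log G\rfloor,\quad K=\lceil\log m\rceil,\quad P=2^K+4 .$$
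We consider spaced frames with transitions $0=s_0<s_1<\dots<s_{BL}$ and a closing transition at $s_{BL}+2$. For $1\le b\le B$, *block* $b$ consists of the indices $(b-1)L+1,\dots,bL$.

The transitions with even index are *anchors*. They must occur at even times. An odd index $i$ in a block is a *slot*, of size
$$a=(s_{i+1}-s_{i-1})/2-1 .$$
Given the anchors, a spaced frame has $a$ even and $a-1$ odd choices for $s_i$. So an odd time costs little when $a$ is large. A slot is *long* if $a\ge m$ and it is not the first index of its block. The anchors of a block thus determine its long slots.

We impose the following rules, with constants $\gamma_1,\dots,\gamma_B$ to be chosen.

- **(R1)** Each block satisfies $s_{bL}-s_{(b-1)L}\le(G-1)/2$ and has at least $2Q+K$ long slots. Its first $2Q$ long slots form two *dials* of $Q$ slots each. The next $K$ long slots $i_1,\dots,i_K$ form its *lock*.
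- **(R2)** Let $\sigma_1=0$. For $b>1$, let $\sigma_b$ be the sum of the $s_i$ in block $b-1$, modulo $Q^2$. Write $\sigma_b$ with two digits in base $Q$, one for each dial of block $b$. In each dial, exactly one slot has an odd time: the one whose rank, counted from 0, equals the digit. All transitions outside the dials and locks have even times.
- **(R3)** In block $b$,
$$\sum_{i\text{ in the dials}}s_i+\sum_{k=1}^K2^{k-1}s_{i_k}\equiv\gamma_b\pmod P .$$
- **(R4)** The time $s_{BL}$ and the sum of the $s_i$ in block $B$ have prescribed values.

**Lemma 1 (Propagation Code).** *For every choice of the constants, the frames satisfying (R1)–(R4) form a code. For every $B$, the constants can be chosen so that its length is some $n\ge2BL$ and its size is at least*
$$\frac{2^{n/2-1}\lambda^B}{B^2G^3},\qquad\text{where }\lambda=1-O\Big(\frac{\log\log G}{\log G}\Big).$$

*Proof.* Suppose two such frames have a common reading. By (R1), inequality (2) applies to any two indices in the same block or in adjacent blocks.

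*Step 1: if $b<B$ and block $b$ has an index with $\Delta_i\ge2$, then so does block $b+1$.* Suppose not. By (2), we have $\Delta\in\{0,1\}$ throughout block $b+1$, and $0\le\Delta\le3$ throughout block $b$. The sum of $\Delta$ over block $b$ lies in $[2,3L]$, and $3L<Q^2$. So the two frames have different values of $\sigma_{b+1}$.

The anchors of block $b+1$ are even in both frames, so they coincide. The frames therefore have the same dials and the same lock in this block. A dial whose digits agree has $\Delta=0$ on all its slots. A dial whose digits differ has $\Delta=1$ on exactly two slots and $\Delta=0$ on the others.

Subtract the two instances of (R3). The dials contribute 2 or 4, and the lock contributes between 0 and $2^K-1$. The total lies in $[2,P-1]$, so it is not divisible by $P$. This is a contradiction.

*Step 2: the frames are equal.* If some $\Delta_i\ge2$, Step 1 gives such an index in block $B$. By (2), $\Delta\ge0$ on that block, so its sum is positive. This contradicts (R4). Exchanging the two frames, we conclude that $|\Delta_i|\le1$ for all $i$. In particular all anchors coincide.

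Assume that the blocks before $b$ coincide. Then $\sigma_b$ is the same in both frames. Outside the lock, corresponding transitions of block $b$ have the same parity, so they coincide. By (R3), the sum $\sum_k2^{k-1}\Delta_{i_k}$ is divisible by $P$. Its absolute value is less than $P$, so it is zero. If $k$ were the least index with $\Delta_{i_k}\ne0$, the sum would be an odd multiple of $2^{k-1}$. Hence block $b$ coincides, and by induction the frames are equal.

*Step 3: counting.* Give a frame the weight $2^{-s_{BL}/2}$. This is the product of the factors $2^{-(s_i-s_{i-1})/2}$ for $1\le i\le BL$. Fix the blocks before $b$.

The continuations through block $b$ that use only even times have total weight 1. They describe $L$ independent gaps, each equal to $2k$ with probability $2^{-k}$ for $k\ge1$. The duration of the block has mean $4L\le G/4$ and variance $O(G)$. Each of the $L/2-1$ candidate slots is long with probability at least $2^{1-m}\ge G^{-1/4}$, independently. Only $O(\sqrt G)$ long slots are required. By Chebyshev's inequality, (R1) holds with probability $1-O(G^{-3/4})$.

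Rule (R1) and the weight depend only on the anchors. Fix anchors that satisfy (R1), and compare the ways of filling the slots under (R2) with the ways that use only even times. Each of the two selected dial slots changes the count by a factor $(a-1)/a$. Each lock slot changes it by a factor $(2a-1)/a$. So the continuations satisfying (R1) and (R2) have total weight at least
$$\big(1-O(G^{-3/4})\big)(1-1/m)^2(2-1/m)^K=:\lambda P .$$
Since $2^K\ge m$, we have $\lambda=1-O(K/m)$, as claimed.

The frames satisfying (R1) and (R2) thus have total weight at least $(\lambda P)^B$. Each of them satisfies (R3) and (R4) for one of at most $P^BB^2G^3$ choices of constants. Some choice keeps weight at least $\lambda^B/(B^2G^3)$. All frames for this choice have length $n=s_{BL}+2\ge2BL$ and weight $2^{1-n/2}$. ∎

For fixed $B$, this code can carry an unbounded stream. The sender separates frames by two idle cycles. All frames have equally many transitions, so by Proposition 1 the receiver can separate them by counting marks. Both sides are then finite-state machines.

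### 6.4 Lemma 2: Staying on the grid

Recall that $g=\lceil G\rceil+1$. We say that a frame *carries* a word $u\in\{0,1\}^k$ on an interval of $2k$ cells if it equals $u_1u_1u_2u_2\cdots u_ku_k$ there.

**Lemma 2 (Confusable Classes).** *For large $k$, the set $\{0,1\}^k$ has a partition into $O(2^k\log k/k)$ classes with the following property. Take finitely many intervals of $2k$ cells, with at least $g$ cells between any two. Suppose that two frames*

1. *carry words of the same class on each interval,*
2. *agree on the $g$ cells before and the $g$ cells after each interval, and*
3. *agree on all even cells outside the intervals.*

*Then the two frames have a common reading.*

*Proof. Step 1: the classes.* For $v\in\{0,1\}^{k-1}$, let $D(v)$ be the set of words obtained by repeating one letter of $v$. A word with $\nu$ runs of length at least 2 lies in $\nu$ different sets $D(v)$. Consider $\lfloor k/3\rfloor$ disjoint triples of consecutive letters. Each triple equal to $001$ or $110$ ends a different such run.

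Select each $v$ independently with probability $p=24(\ln k)/k$. The expected number of words in no selected set is at most
$$2^k(1-p/4)^{\lfloor k/3\rfloor}\le2^k/k .$$
Assign every other word to one selected set that contains it, and make each uncovered word a class by itself. The expected number of classes is $O(2^k\log k/k)$, so some selection achieves this bound.

*Step 2: two words of one class.* Let $u,u'\in D(v)$ repeat the letters in positions $a<a'$, respectively. They can differ only in positions $a<i\le a'$, and $u_i=u'_{i-1}$ for $a<i\le a'+1$. Let $x$ and $x'$ carry $u$ and $u'$ on an interval. Every cell $j$ of this interval then satisfies
$$x_j=x'_j\quad\text{or}\quad x_{j+1}=x'_{j-1}. \tag{3}$$
Indeed, if $x_j\ne x_j'$, then cell $j+1$ belongs to a letter in position $a<i\le a'+1$, and cell $j-1$ belongs to the letter in position $i-1$.

We call $x$ the *delayed* frame on this interval. If the two words are equal, (3) is trivial and we designate either frame as delayed.

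*Step 3: the schedules.* Put $\varepsilon'=\varepsilon/(1+\varepsilon)$. Since $g>G+1-w=(1-w)/\varepsilon'$, there is $\eta\in(0,w)$ with $g\varepsilon'\ge1-w+2\eta$. For each of the two frames, let $A$ be the union of the intervals on which it is delayed, and use the schedule
$$t_j=j+\max\big(-\eta,\;1-w+\eta-\varepsilon'\operatorname{dist}(j,A)\big).$$
Its steps lie in $[1-\varepsilon',1+\varepsilon']$, so it is admissible. Sample $j$ can always read cell $j$. It can read cell $j+1$ if $j\in A$, and cell $j-1$ if $\operatorname{dist}(j,A)\ge g$.

It remains to find a common value for each sample $j$. Inside an interval, use (3). Within distance $g$ of an interval, use condition 2. Elsewhere, both schedules can read cells $j-1$ and $j$. One of these is even, and condition 3 applies. ∎

### 6.5 Lemma 3: Leaving the grid

The next lemma refines Proposition 3. It uses no drift.

**Lemma 3 (Cost of Mixed Parities).** *Let $m\ge2$ be an integer, $1\le h\le m^2$ and $T>0$. Let $\mathcal C$ be a set of frames of length $n$, no two of which have a common boundary reading. Suppose that for every $x\in\mathcal C$ there are at least $T$ disjoint intervals of at most $m$ integers, each containing at least $h$ pairs of transitions of $x$ at odd distance. Then*
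$$\log|\mathcal C|\le\frac n2+4-\frac{Th}{128\,m^2}.$$

*Proof. Step 1: isolated cells.* Call cell $c$ *isolated* if both $c$ and $c+1$ are transitions. Fix a parity, and consider the boundary readings with $y_c=y_{c+1}$ for every $c$ of that parity. The common value can always be $x_c$, and it can be the other bit exactly when $c$ is isolated. Over all frames of length $n$, there are at most $2^{(n+1)/2}$ such readings.

A frame with at least $T/4$ isolated cells has at least $2^{T/8}$ such readings for one of the two parities. So $\mathcal C$ contains at most
$$2\cdot2^{(n+1)/2-T/8} \tag{4}$$
frames of this kind.

*Step 2: reduction to spaced frames.* Let $x$ be any other frame in $\mathcal C$. Fewer than $T/2$ of its transitions are adjacent to another transition. So at least $T/2$ of its intervals contain no such transition.

Divide the transitions into maximal groups of consecutive integers. Delete each group of even size, and keep only the first member of each group of odd size. The resulting frame is spaced, and the above $T/2$ intervals keep all their transitions. The new frame agrees with $x$ at every index that is not a transition of $x$, so its boundary readings are boundary readings of $x$.

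Let $s=(s_0,\dots,s_N)$ be its transitions. Every element of the cube $s+\{0,1\}^{N+1}$ is the sequence of transitions of a boundary reading. Hence the cubes of different frames are disjoint.

In at least $T/4$ of the intervals there are at least $h/2$ pairs of one fixed orientation: even before odd, or odd before even. We bound the number of frames of each orientation separately. Translation by one cycle exchanges the orientations. So we may assume that the orientation is even before odd, and that all transitions lie in $[0,n+1]$.

*Step 3: a weight on readings.* Put $\theta=1-1/m$ and $u_j=(1-\theta^j)/2$ for $j\ge0$. For integers $r<r'$, define
$$\omega(r,r')=\begin{cases}u_j&\text{if }r'-r=2j+1,\\ 1-u_j&\text{if }r'-r=2j\text{ and }r\text{ is even},\\ 1-u_{j-1}&\text{if }r'-r=2j\text{ and }r\text{ is odd}.\end{cases}$$
The weight of an increasing sequence, and that of a cube, are
$$W(r_0,\dots,r_N)=\frac12\prod_{i=1}^N\omega(r_{i-1},r_i),\qquad Z(s)=\sum_{d\in\{0,1\}^{N+1}}W(s+d).$$

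Sum $W$ over the cube of the prefix $(s_0,\dots,s_i)$. Let $E_i$ and $O_i$ be the parts of this sum in which $r_i$ is even and odd. The row vector $(E_i,O_i)$ is $(E_{i-1},O_{i-1})$ times a matrix that depends on the parities of $s_{i-1}$ and $s_i$. With $j=\lfloor(s_i-s_{i-1})/2\rfloor\ge1$, the four matrices are
$$\text{even, even: }\begin{pmatrix}1-u_j&u_j\\u_{j-1}&1-u_{j-1}\end{pmatrix},\qquad\text{odd, odd: }\begin{pmatrix}1-u_j&u_{j-1}\\u_j&1-u_{j-1}\end{pmatrix},$$
$$\text{even, odd: }\begin{pmatrix}1-u_{j+1}&u_j\\u_j&1-u_{j-1}\end{pmatrix},\qquad\text{odd, even: }\begin{pmatrix}1-u_j&u_j\\u_j&1-u_j\end{pmatrix}.$$

Put $U_i=E_i+O_i$ and $V_i=O_i-E_i$, so that $U_0=1$, $V_0=0$ and $Z(s)=U_N$. Let $\alpha=(1-\theta)/2$, $\beta=(1+\theta)/2$ and $\kappa=\theta^{j-1}$. Writing $U,V$ for $U_{i-1},V_{i-1}$, the recursion becomes:

| $s_{i-1},\,s_i$ | $U_i$ | $V_i$ |
|---|---|---|
| even, even | $U$ | $\kappa(\alpha U+\beta V)$ |
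| odd, odd | $U+\kappa\alpha V$ | $\kappa\beta V$ |
| even, odd | $U+\kappa\alpha(\alpha U+\beta V)$ | $\kappa\beta(\alpha U+\beta V)$ |
| odd, even | $U$ | $\kappa\theta V$ |

*Step 4: the total weight.* By the first row, $Z(s)=1$ whenever all $s_i$ are even. Since $u_0=0$, a sequence of positive weight has all its gaps at least 2. Rounding its entries down to even numbers gives a strictly increasing sequence, whose cube contains it. There are at most $n/2+2$ even numbers in $[0,n+2]$. So all nonempty increasing sequences in $[0,n+2]$ together have weight at most $2^{n/2+2}$.

*Step 5: the weight of one cube.* All coefficients in the table are nonnegative, and $\theta\le\beta\le1$. Writing $[\cdot]$ for an indicator, every row satisfies
$$V_i\ge\theta^{\,s_i-s_{i-1}}\big(V_{i-1}+\alpha U_{i-1}[s_{i-1}\text{ even}]\big),\qquad U_i\ge U_{i-1}+\alpha V_i\,[s_i\text{ odd}].$$
In particular $V_i\ge0$, and $U_i$ never decreases.

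Let $s_f,\dots,s_l$ be the transitions in one of the $T/4$ intervals of Step 2. Since $\theta^m\ge1/4$, the first inequality gives, for $f<i\le l$,
$$V_i\ge\frac\alpha4\,U_f\cdot\#\{k: f\le k<i,\ s_k\text{ even}\}.$$
Insert this in the second inequality and sum over $i$. As $\alpha=1/(2m)$, we obtain
$$U_l\ge U_f\Big(1+\frac{\alpha^2}4\cdot\frac h2\Big)=U_f\Big(1+\frac h{32m^2}\Big).$$
The intervals are disjoint, and $1+z\ge2^z$ for $0\le z\le1$. Hence $Z(s)\ge2^{Th/(128m^2)}$.

The cubes are disjoint, so by Step 4 each orientation accounts for at most $2^{n/2+2-Th/(128m^2)}$ frames. Adding the two orientations and (4) proves the lemma. ∎

### 6.6 Proofs of the theorems

In the upper bounds on capacity, we cut a frame into *segments* of equal length. We may assume that this length divides $n$, since a frame can be padded with idle cells. A position $s$ is *inner* if cells $s-1$ and $s$ lie in the same segment. A segment is *plain* if all its inner transitions have the same parity.

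**Proof of Theorem 3.** Let $B\to\infty$ in Lemma 1. Since $n\ge2BL$,
$$\frac12-C\le\frac{\log(1/\lambda)}{2L}=O\Big(\frac{\log\log G}{G\log G}\Big).$$

For the other inequality, take a code of length $n=6gB$ and cut its frames into $B$ segments of $6g$ cells. Put $\mu=16\lceil\log G\rceil$. Call a non-plain segment *sparse* if it has $\mu+1$ successive even cells whose values change fewer than $\mu/4$ times. Call the remaining non-plain segments *busy*.

We describe each segment by its type (plain with parity 0, plain with parity 1, sparse, or busy) and by the following data. A segment with no inner transition is given parity 0.

- A plain segment with parity $\rho$ carries a word of length $g$ on the $2g$ cells that start at offset $2g+\rho$. We record the class of this word from Lemma 2, and all other cells of the segment. Those cells have at most $2^{2g+1}$ possible values. So there are $2^{3g}\cdot O(\log G/G)$ possibilities.
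- For a sparse segment we record its $3g$ even cells. By Hoeffding's inequality and a union bound, there are at most $2^{3g}\cdot3g\,e^{-\mu/8}=2^{3g}\cdot O(1/G)$ possibilities.
- For a busy segment we also record its even cells. There are at most $2^{3g}$ possibilities.

By Lemma 2, two frames with the same description have a common reading. So the number of codewords with fewer than $B/2$ busy segments is at most
$$4^B\,2^{n/2}\,\big(O(\log G/G)\big)^{B/2}\le2^{n/2-B}$$
for large $G$.

A busy segment has two successive inner transitions $s<s'$ of opposite parity. The frame is constant between them and the segment is not sparse, so $s'-s\le2\mu+1$. Take an interval of $2\mu+4$ inner positions that contains both. It spans at least $\mu+1$ even cells, so it contains at least $\mu/4$ transitions. Both parities occur among these, so they form at least $\mu/4-1\ge\mu/8$ pairs at odd distance.

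Lemma 3 therefore applies to the remaining codewords, with $T=B/2$, $m=2\mu+4$ and $h=\mu/8$. There are at most $2^{n/2+4-\Omega(B/\log G)}$ of them. As $B=n/(6g)$, we obtain $1/2-C=\Omega(1/(G\log G))$. ∎

**Proof of Theorem 2.** The protocol of Section 3 uses grid frames. Proposition 4 with $q=\lfloor(G-1)/2\rfloor$ gives
$$C_{\rm grid}\ge\frac{q-1-\lceil\log q\rceil}{2q}=\frac12-\frac{\log G+O(1)}G .$$

For the converse, put $k=\lceil G/\log G\rceil$ and use segments of $2k+2\lceil g/2\rceil$ cells. A grid frame carries a word on the first $2k$ cells of each segment. Record its class and the other cells. By Lemma 2, different codewords have different records. Each segment has $2^{k+\lceil g/2\rceil}\cdot O(\log k/k)$ possible records. Hence
$$\frac12-C_{\rm grid}\ge\frac{\log k-\log\log k-O(1)}{2k+2\lceil g/2\rceil}=\frac{\log G-O(\log\log G)}G .\qquad∎$$

**Proof of Theorem 1.** *Case $\varepsilon+w\le1$.* The upper bound is Proposition 3. For the lower bound, consider the $2^{n/2}$ grid frames of length $n$. The pair $\big(\sum_is_i,\ \sum_ii\,s_i\big)$ takes at most $n^5$ values. Keep the frames with the most frequent value.

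Suppose two of them have a common reading under steady schedules $t$ and $t'$. By (1), both $s_i-t_{r_i}$ and $s'_i-t'_{r_i}$ lie in $(-1-\varepsilon,w]$. Hence
$$\big|\Delta_i-(t_{r_i}-t'_{r_i})\big|<1+\varepsilon+w\le2 .$$
Each $\Delta_i$ is even, so a nonzero $\Delta_i$ has the sign of $t_{r_i}-t'_{r_i}$. This quantity is monotone in $i$, because $t_j-t'_j$ is affine in $j$. So the nonzero $\Delta_i$ change sign at most once.

There is thus an affine function $\varphi$ with $\varphi(i)\Delta_i>0$ whenever $\Delta_i\ne0$. The two checksums give $\sum_i\varphi(i)\Delta_i=0$. Therefore the frames are equal.

*Case $\varepsilon+w>1$.* Choose a rational $\tau\in(2-w,1+\varepsilon]$ with odd numerator $p$. Since $\tau>1$, we have $p\ge3$. Take $t_0\in(2-w-\tau,0)$ and $t_j=t_0+j\tau$. Call the cells $a$ and $a+1$ *hidden* for every multiple $a$ of $p$.

For each such $a$, one sample occurs at $a+t_0<a$ and the next at $a+t_0+\tau>a+2-w$. So no sampling window lies inside $[a,a+2)$. As $p\ge3$, every window meets a cell that is not hidden. Hence a codeword is determined by its non-hidden cells.

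Cut frames of length $n=10pB$ into $B$ segments of $10p$ cells. Since $p$ is odd, each segment contains five hidden pairs that start at even cells and five that start at odd cells. A plain segment of given parity is described by at most $5p+1$ bits, five of which are hidden. So plain segments have at most $2^{5p-3}$ visible patterns in all. Other segments have at most $2^{10p}$.

Put $T=B/(5p+3)$. The number of codewords with at most $T$ non-plain segments is at most
$$2^B\cdot2^{(5p-3)B}\cdot2^{(5p+3)T}=2^{n/2-B}.$$
Lemma 3 applies to the other codewords, with this $T$, $m=10p$ and $h=1$. Since $p$ does not depend on $n$, both counts are smaller than $2^{n/2}$ by a factor exponential in $n$. Hence $C_{\rm st}<1/2$. ∎

## 7 Related work

Mechanical verification of physical-layer protocols goes back to Moore's analysis of the biphase mark protocol [11]. Vaandrager and de Groot [15] and Brown and Pike [3] obtained parameter ranges for that protocol in models with jitter. Schmaltz [12] verified FlexRay hardware at the gate level, and Gerke et al. [6] model-checked the protocol in the presence of glitches. Each of these works fixes the protocol. Our model is taken from [12], and Propositions 1 and 2 adapt its reasoning about marks.

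Yeung, Cai, Ho and Wagner [17] and Shaviv, Özgür and Arbabian [14] study zero-error communication without a common clock. Their receivers observe a stretched signal in continuous time. There is no sampling and no metastability, so the ambiguity described in Section 1 does not arise.

Boundary readings alone form a channel close to the bit-shift channel of Shamai and Zehavi [13] and the grain channel of Mazumdar, Barg and Kashyap [10]. The latter authors observe that repeating each bit corrects any number of grains of length two. We claim no novelty for Proposition 3. The difficulty in our setting is that the direction of the shifts is unknown and can change.

The closest results on separated slips concern the segmented edit channel of Liu and Mitzenmacher [9]. For one insertion or deletion per segment of length $b$, Abroshan, Venkataramanan and Guillén i Fàbregas [1] show that the optimal loss is $\log b+O(1)$ bits per segment. Theorem 2 is the analogue for grid frames, and its converse follows the counting idea of Levenshtein [8]. Theorem 3 shows that a sampled wire does not have to pay this logarithmic price. To our knowledge, Theorems 1–3 are new.

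Several ingredients are borrowed. The check in Section 3 is that of Varshamov and Tenengolts [16]. Checks on higher moments, as in Theorem 1, were used against repetition errors by Dolecek and Anantharam [4]. The lock in Lemma 1 is a variant of the packing of cubes by the weights $1,2,4,\dots$ modulo $2^K+1$, known from the Shannon capacity of odd cycles [2]. Lemma 3 is a weighted sphere-packing bound, a method applied to grain errors by Kashyap and Zémor [7]. Its weights were suggested by the invariance of the uniform measure under the asymmetric exclusion process.

## 8 Conclusion and future work

We studied a glitch-free wire between two registers of equal nominal frequency, with a metastability window shorter than one cycle. With constant periods, the limit is two cycles per bit exactly when $\varepsilon+w\le1$. With varying periods and large $G$, the additional loss is $1/(G\log G)$ bits per cycle, up to a factor $O(\log\log G)$. The loss of the best grid protocol is larger by a factor of nearly $\log^2G$.

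The code of Lemma 1 is an asymptotic construction, and its constants are found by averaging. The protocol of Section 3 is the one suited to hardware. Our proofs are not machine-checked. Proposition 2 is the only timing fact used in Proposition 4 beyond the existence of marks, so a gate-level proof in the style of [12] seems within reach.

The main open question is the factor $\log\log G$ in Theorem 3. It comes from the lock, where $K$ slots cost about $K/\log G$ bits and leave a further loss of about $2^{-K}$. We do not know whether this trade-off is necessary. Other directions are unequal nominal frequencies and the glitch patterns that FlexRay is designed to tolerate.
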